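\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}

\title{Existence and Uniqueness of the Optimal Anti-Abeta Treatment using the Comparison Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antibodies against amyloid beta (A$\beta$) clear plaque in Alzheimer's disease, but their side effects limit the dose. Lee, Kao, Li, Dan, Wu and Hao modeled this trade-off by a Fisher--KPP equation with a time-dependent dose and a quadratic penalty of weight $\alpha$. Their main theorem states that for large $\alpha$ the objective functional has exactly one local minimizer among the admissible doses.

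We give a short proof of this theorem from the comparison principle. The key observation is that the average of two states, multiplied by an explicit function of time, is a supersolution for the average of the two doses. The proof uses no derivative with respect to the dose, no adjoint equation and no compactness. It also gives an explicit threshold for $\alpha$ that is independent of the diffusion coefficient, the growth rate and the dimension.
\end{abstract}

\section{Introduction}

Amyloid plaque is a hallmark of Alzheimer's disease. Antibodies that remove it can slow cognitive decline, at the risk of brain edema and bleeding \cite{vanDyck}. Choosing a dosing schedule is therefore an optimal control problem. Hao, Lenhart and Petrella \cite{HLP} studied it without a spatial variable. Lee, Kao, Li, Dan, Wu and Hao \cite{Lee} introduced a reaction-diffusion version, building on the chemotherapy problem of Yousefnezhad, Kao and Mohammadi \cite{YKM}. For a large penalty weight, they showed that the objective is strictly convex \cite[Theorem 3.4]{Lee} and has a unique local minimizer \cite[Theorem 3.5]{Lee}.

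The only earlier proof of this result that we know is the one in \cite{Lee}. It differentiates the state twice with respect to the dose and expresses the second variation through an adjoint state. It bounds the adjoint state in $L^\infty$ by a parabolic Sobolev embedding and a level-set iteration adapted from \cite{FLP}. Further energy estimates then show that the optimality system defines a contraction. Related uniqueness results also pass through the adjoint state: see \cite{DL,MAS} for logistic harvesting and \cite{CFLMT,ED} for bilinear evolution equations.

In this note, we replace these steps by two pointwise inequalities between states, each proved by writing down one supersolution. The plan of letting the penalty dominate the nonconvex part of the objective comes from \cite{Lee}. Rescaling a solution of a logistic equation to obtain a supersolution is a classical device; see \cite{CC} for the method. Testing the equation at an averaged coefficient with a mean of two solutions is familiar from the concavity of principal eigenvalues, where the geometric mean is used \cite[Proposition 3.1]{Nadin}. The step that we have not seen elsewhere is Lemma~\ref{lem:mid}, in which one time-dependent factor absorbs the errors made by the arithmetic mean.

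Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} proves the two inequalities and deduces both theorems of \cite{Lee}. The routine facts about the state equation are proved in Appendix~\ref{app}, so that no lemma of \cite{Lee} is assumed.

\section{Problem Formulation}\label{sec:problem}

Fix a smooth bounded domain $\Omega\subset\mathbb{R}^d$, constants $T,\rho,\alpha>0$, a coefficient $D\in L^\infty(\Omega)$ with $D\ge\theta>0$, and a non-negative $u_0\in L^\infty(\Omega)$. The additional hypothesis $u_0\in H^1(\Omega)$ of \cite{Lee} will not be needed. Write $Q_T=\Omega\times(0,T)$. Under a dose $C\in L^\infty(0,T)$, the A$\beta$ concentration $u=u_C$ solves
\begin{equation}\label{eq:model}
\begin{cases}
u_t-\nabla\cdot(D(\x)\nabla u)=\rho(1-u)u-C(t)u & \text{in } Q_T,\\
\partial u/\partial\mathbf{n}=0 & \text{on } \partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 & \text{in } \Omega.
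\end{cases}
\end{equation}
The objective is the sum of the plaque burden $F$ and a penalty for side effects:
\begin{equation}\label{eq:objective}
\J(C)=F(C)+\alpha\|C\|_2^2,\qquad F(C)=\int_0^T\!\!\int_\Omega u_C\,d\x\,dt .
\end{equation}
Throughout, $\|\cdot\|_p$ is the norm of $L^p(0,T)$, and $s^\pm=\max\{\pm s,0\}$.

\subsection{Preliminaries and Notation}

Let $W$ be the space of all $v\in L^2(0,T;H^1(\Omega))$ with $v_t\in L^2(0,T;H^1(\Omega)^*)$. Define $L:H^1(\Omega)\to H^1(\Omega)^*$ by $\langle Lv,\phi\rangle=\int_\Omega D\nabla v\cdot\nabla\phi\,d\x$, and for bounded $v\in W$ put
\[
P_C[v]=v_t+Lv-(\rho-C)v+\rho v^2 .
\]
The weak form of \eqref{eq:model} is $P_C[u]=0$, $u(0)=u_0$. Differential inequalities are understood for almost every $t$, after testing against non-negative $\phi\in H^1(\Omega)$. The following standard lemma is proved in Appendix~\ref{app:state}.

\begin{lemma}[Well-Posedness and Comparison]\label{lem:comp}
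For each $C\in L^\infty(0,T)$, problem \eqref{eq:model} has a unique bounded weak solution $u_C\in W$, and $u_C\ge0$. If $z\in W$ is bounded, $P_C[z]\ge0$ and $z(0)\ge u_0$, then $u_C\le z$.
\end{lemma}

Let $U$ be the untreated state, corresponding to $C\equiv0$, and let $\kappa=\max\{1,\|u_0\|_{L^\infty(\Omega)}\}$. Since $P_0[\kappa]=\rho\kappa(\kappa-1)\ge0$, we have $U\le\kappa$. Our results involve only the two constants
\begin{equation}\label{eq:constants}
B=\int_0^T\!\!\int_\Omega U\,d\x\,dt\le\kappa|\Omega|T,
\qquad
\alpha_0=\int_0^T\!\!\int_\Omega t\,U\,d\x\,dt\le\frac{\kappa|\Omega|T^2}{2}.
\end{equation}

\section{Existence and Uniqueness of the Optimal Solution}\label{sec:main}

Multiplication by a function of time commutes with $L$. Hence, for Lipschitz $g:[0,T]\to\mathbb{R}$ and bounded $v\in W$,
\begin{equation}\label{eq:scale}
P_C[e^gv]=e^g\Big(P_C[v]+g'v+\rho(e^g-1)v^2\Big).
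\end{equation}
We use this identity twice, first with $v$ a state and then with $v$ the average of two states.

\begin{lemma}[Ratio Bound]\label{lem:ratio}
Let $C,\eta\in L^\infty(0,T)$ and $g(t)=\int_0^t\eta^+ds$. Then $u_C\le e^{g}\,u_{C+\eta}$.
\end{lemma}

\begin{proof}
The function $v=u_{C+\eta}\ge0$ satisfies $P_C[v]=-\eta v$. Since $g'\ge\eta$ and $g\ge0$, Eq.~\eqref{eq:scale} gives $P_C[e^gv]\ge0$. As $g(0)=0$, Lemma~\ref{lem:comp} applies.
\end{proof}

Taking $\eta\le0$ shows that $u_C$ and $F(C)$ are non-increasing in $C$. In particular, $u_C\le U$ and $F(C)\le B$ when $C\ge0$. For such $C$ and any $\eta$, the lemma also gives $F(C)-F(C+\eta)\le(1-e^{-\|\eta\|_1})F(C)\le B\|\eta\|_1$. Therefore
\begin{equation}\label{eq:lip}
|F(C_1)-F(C_2)|\le B\,\|C_1-C_2\|_1\qquad\text{for all } C_1,C_2\ge0 .
\end{equation}
It follows that $\J$ is continuous in the $L^2$ norm on the set of non-negative doses. The next lemma is the main step.

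\begin{lemma}[Midpoint Bound]\label{lem:mid}
Let $C,\eta\in L^\infty(0,T)$ and $H(t)=\int_0^t|\eta|\,ds$. Then
\[
u_C\le e^{H^2}\,\frac{u_{C+\eta}+u_{C-\eta}}{2}.
\]
\end{lemma}

\begin{proof}
Write $u_{C\pm\eta}=m\pm\delta$. By Lemma~\ref{lem:ratio}, each of these two states is at most $e^{2H}$ times the other. Thus $m+|\delta|\le e^{2H}(m-|\delta|)$, and so
\[
|\delta|\le m\tanh H\le Hm .
\]
Average the two equations $P_C[m\pm\delta]=\mp\eta\,(m\pm\delta)$. The mean of $(m+\delta)^2$ and $(m-\delta)^2$ is $m^2+\delta^2$, and $|\eta|=H'$, so
\[
P_C[m]=-\eta\delta-\rho\delta^2\ge-HH'm-\rho H^2m^2 .
\]
Now Eq.~\eqref{eq:scale} with $g=H^2$ yields
\[
P_C\big[e^{H^2}m\big]\ge e^{H^2}\Big(HH'm+\rho\big(e^{H^2}-1-H^2\big)m^2\Big)\ge0 .
\]
Since $e^{H^2}m=u_0$ at $t=0$, Lemma~\ref{lem:comp} finishes the proof.
\end{proof}

Integrating this bound gives convexity.

\begin{theorem}[Strict Convexity of the Objective Functional]\label{thm:convex}
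For all $C,\eta\in L^\infty(0,T)$ with $C\ge0$,
\begin{equation}\label{eq:convex}
\frac{\J(C+\eta)+\J(C-\eta)}{2}-\J(C)\ge(\alpha-\alpha_0)\|\eta\|_2^2 .
\end{equation}
In particular, if $\alpha>\alpha_0$, then $\J$ is strictly convex on the set of all non-negative doses.
\end{theorem}

\begin{proof}
We have $e^{-H^2}\ge1-H^2$ and $0\le u_C\le U$, while $H(t)^2\le t\|\eta\|_2^2$ by the Cauchy--Schwarz inequality. Hence Lemma~\ref{lem:mid} gives
\[
\frac{u_{C+\eta}+u_{C-\eta}}{2}-u_C\ge-H^2u_C\ge-t\,U\,\|\eta\|_2^2 .
\]
Integrating over $Q_T$, we see that $F$ contributes at least $-\alpha_0\|\eta\|_2^2$ to the left side of \eqref{eq:convex}. The penalty contributes exactly $\alpha\|\eta\|_2^2$. The last assertion holds because a continuous, strictly midpoint convex function is strictly convex.
\end{proof}

We turn to the main theorem. Its statement in \cite{Lee} mentions both the constraint $0\le C<M$ and the constraint $\|C\|_\infty<M$, so we allow either or both.

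\begin{theorem}[Existence and Uniqueness of the Optimal Control]\label{thm:main}
Let $0<M\le\infty$, and let $\A$ be one of the sets
\[
\{C\in L^\infty(0,T):\|C\|_\infty<M\},\qquad\{C\in L^\infty(0,T):0\le C<M\text{ a.e.}\},
\]
or their intersection. Suppose that
\[
\alpha>\max\Big\{\alpha_0,\ \frac{B}{2M}\Big\}.
\]
Then $\J$ has exactly one local minimizer $C^*$ in $\A$, where ``local'' may refer to any of the norms $\|\cdot\|_p$, $1\le p\le\infty$. Moreover, $C^*$ minimizes $\J$ over all of $L^\infty(0,T)$, and $0\le C^*\le B/(2\alpha)$.
\end{theorem}

\begin{proof}
Put $b=B/(2\alpha)$ and $\K=\{C:0\le C\le b\text{ a.e.}\}$. Since $b<M$, we have $\K\subset\A$. Let $j\ge0$ be the infimum of $\J$ over $L^\infty(0,T)$.

\emph{Truncation.} Replacing $C$ by $C^+$ increases neither $F$ nor the penalty. If $C\ge0$ and $\hat C=\min\{C,b\}$, then $C^2-\hat C^2\ge2b\,(C-\hat C)$, so \eqref{eq:lip} gives
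\[
\J(C)-\J(\hat C)\ge(2\alpha b-B)\,\|C-\hat C\|_1=0 .
\]
We can therefore choose $C_n\in\K$ with $\J(C_n)\to j$.

\emph{Existence.} We argue as in the Hilbert projection theorem. Applying \eqref{eq:convex} at the midpoint of $C_n$ and $C_k$ gives
\[
\frac{\alpha-\alpha_0}{4}\,\|C_n-C_k\|_2^2\le\frac{\J(C_n)+\J(C_k)}{2}-j\longrightarrow0\qquad(n,k\to\infty).
\]
The set $\K$ is closed in $L^2(0,T)$, so $C_n$ converges in $L^2$ to some $C^*\in\K$. By continuity, $\J(C^*)=j$.

\emph{Uniqueness.} Let $C$ be a local minimizer in $\A$. For $0<s<1$, the dose $C+sC^-$ belongs to $\A$ and satisfies $F(C+sC^-)\le F(C)$. Its penalty is strictly smaller than that of $C$ unless $C^-=0$. Taking $s$ small, we conclude that $C\ge0$. If $C\ne C^*$, Theorem~\ref{thm:convex} gives
\[
\J\big((1-s)C+sC^*\big)<(1-s)\J(C)+sj\le\J(C)\qquad(0<s<1).
\]
As $\A$ is convex, this contradicts local minimality. Hence $C=C^*$.
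\end{proof}

\noindent{\bf Remark:} Theorem 3.4 of \cite{Lee} also asserts that the second G\^ateaux derivative of $\J$ is positive. This derivative exists by Lemma~\ref{lem:smooth}, which is used nowhere else. Replacing $\eta$ by $\epsilon\eta$ in \eqref{eq:convex}, dividing by $\epsilon^2$ and letting $\epsilon\to0$, we obtain $\J''(C)[\eta,\eta]\ge2(\alpha-\alpha_0)\|\eta\|_2^2$ for every $C\ge0$.

\section{Conclusion}

Two supersolutions suffice to prove the existence and uniqueness theorem of \cite{Lee}. By \eqref{eq:constants}, its conclusion holds whenever
\[
\alpha>\frac{|\Omega|\,T}{2}\,\max\big\{1,\|u_0\|_{L^\infty(\Omega)}\big\}\,\max\Big\{T,\frac1M\Big\}.
\]
This condition does not involve the patient-specific parameters $D$ and $\rho$, and the choice $M=\infty$ removes the a priori bound on the dose. The argument relies on the dose being a function of time alone. The adjoint equation remains the natural tool for computing $C^*$, and we have not addressed the convergence of the numerical iteration in \cite{Lee}.

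\begin{thebibliography}{99}

\bibitem{CC} R.~S. Cantrell and C. Cosner, \emph{Spatial Ecology via Reaction-Diffusion Equations}, Wiley, 2003.

\bibitem{CFLMT} P.~P. de Carvalho, E. Fern\'andez-Cara, J. L\'imaco, D. Menezes and Y. Thamsten, On Pareto equilibria for some bi-objective optimal control problems, arXiv:2307.04845.

\bibitem{DauLio} R. Dautray and J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, Vol.~5, Springer, 1992.

\bibitem{DL} W. Ding and S. Lenhart, Optimal harvesting of a spatially explicit fishery model, \emph{Nat. Resour. Model.} 22 (2009), 173--211.

\bibitem{ED} R. El Mezegueldy and Z. Dardour, Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness, arXiv:2611.23098.

\bibitem{FLP} H. Finotti, S. Lenhart and T.~V. Phan, Optimal control of advective direction in reaction-diffusion population models, \emph{Evol. Equ. Control Theory} 1 (2012), 81--107.

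\bibitem{HLP} W. Hao, S. Lenhart and J.~R. Petrella, Optimal anti-amyloid-beta therapy for Alzheimer's disease via a personalized mathematical model, \emph{PLoS Comput. Biol.} 18 (2022), e1010481.

\bibitem{Lee} S. Lee, C.-Y. Kao, Z. Li, T. Dan, G. Wu and W. Hao, Optimal control for anti-Abeta treatment in Alzheimer's disease using a reaction-diffusion model, arXiv:2504.07913.

\bibitem{MAS} M. Mallick, Ardra A and S. Sasi, Optimal harvesting for a logistic model with grazing, arXiv:2401.07264.

\bibitem{Nadin} G. Nadin, Some dependence results between the spreading speed and the coefficients of the space--time periodic Fisher--KPP equation, arXiv:1609.01428.

\bibitem{vanDyck} C.~H. van Dyck et al., Lecanemab in early Alzheimer's disease, \emph{N. Engl. J. Med.} 388 (2023), 9--21.

\bibitem{Wachsmuth} D. Wachsmuth, The regularity of the positive part of functions in $L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*)$ with applications to parabolic equations, \emph{Comment. Math. Univ. Carolin.} 57 (2016), 327--332.

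\bibitem{YKM} M. Yousefnezhad, C.-Y. Kao and S.~A. Mohammadi, Optimal chemotherapy for brain tumor growth in a reaction-diffusion model, \emph{SIAM J. Appl. Math.} 81 (2021), 1077--1097.

\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}\label{app}

We quote two facts from linear parabolic theory.
\begin{itemize}
\item[(a)] The space $W$ embeds in $C([0,T];L^2(\Omega))$. For $f\in L^2(Q_T)$ and $y_0\in L^2(\Omega)$, there is a unique $y\in W$ with $y_t+Ly=f$ and $y(0)=y_0$. It satisfies $\|y(t)\|_{L^2(\Omega)}\le\|y_0\|_{L^2(\Omega)}+\int_0^t\|f(s)\|_{L^2(\Omega)}\,ds$. See \cite[Chapter XVIII]{DauLio}.
\item[(b)] Every $y\in W$ satisfies $\|y^+(t)\|_{L^2(\Omega)}^2=\|y^+(0)\|_{L^2(\Omega)}^2+2\int_0^t\langle y_t,y^+\rangle\,ds$. See \cite{Wachsmuth}.
\end{itemize}

\subsection{Well-Posedness and Comparison}\label{app:state}

\begin{lemma}[Weak Maximum Principle]\label{lem:max}
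Let $y\in W$ and $a\in L^\infty(Q_T)$. If $y_t+Ly\le ay$ and $y(0)\le0$, then $y\le0$.
\end{lemma}

\begin{proof}
Test with $y^+$. Since $\langle Ly,y^+\rangle=\int_\Omega D|\nabla y^+|^2d\x\ge0$, fact (b) gives
\[
\|y^+(t)\|_{L^2(\Omega)}^2\le2\|a\|_{L^\infty(Q_T)}\int_0^t\|y^+(s)\|_{L^2(\Omega)}^2\,ds .
\]
By Gr\"onwall's inequality, $y^+=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Put $\lambda=\rho+\|C\|_\infty$, and let $\pi$ be the projection of $\mathbb{R}$ onto $[0,\kappa e^{\lambda T}]$. The function $f(t,s)=(\rho-C(t)-\rho\pi(s))\,\pi(s)$ vanishes at $s=0$ and is Lipschitz in $s$, with a constant $\Lambda$ independent of $t$. Consider the map on $C([0,T];L^2(\Omega))$ that sends $v$ to the solution of $y_t+Ly=f(t,v)$, $y(0)=u_0$. By (a), its $n$th iterate has Lipschitz constant at most $(\Lambda T)^n/n!$, so the map has a fixed point $u\in W$.

We can write $f(t,u)=au$ with $|a|\le\Lambda$, so Lemma~\ref{lem:max} applied to $-u$ gives $u\ge0$. Then $u_t+Lu\le\lambda u$, and the same lemma applied to $u-\kappa e^{\lambda t}$ gives $u\le\kappa e^{\lambda t}$. Hence $\pi(u)=u$, and $u$ solves \eqref{eq:model}. The same upper bound applies to every non-negative weak solution, so requiring boundedness excludes none of the solutions considered in \cite{Lee}.

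Finally, let $u$ be any bounded weak solution and let $z$ be as in the statement. Then $y=u-z$ satisfies $y_t+Ly\le(\rho-C-\rho(u+z))\,y$ and $y(0)\le0$, so $u\le z$ by Lemma~\ref{lem:max}. Comparing two solutions with each other gives uniqueness.
\end{proof}

\subsection{Smoothness of the Objective Functional}

The last lemma serves only the Remark in \S\ref{sec:main}. Its proof is the usual application of the implicit function theorem.

\begin{lemma}[Smoothness]\label{lem:smooth}
The functional $\J$ is infinitely Fr\'echet differentiable on $L^\infty(0,T)$.
\end{lemma}

\begin{proof}
Let $Sf$ be the solution in (a) with $y_0=0$, and let $\bar y$ be the solution with $f=0$ and $y_0=u_0$. For bounded $f$, Lemma~\ref{lem:max} gives $|Sf(t)|\le\int_0^t\|f(s)\|_{L^\infty(\Omega)}\,ds$, and likewise $0\le\bar y\le\kappa$. Thus
\[
G(C,u)=u-\bar y-S\big((\rho-C)u-\rho u^2\big)
\]
is a continuous polynomial map from $L^\infty(0,T)\times L^\infty(Q_T)$ to $L^\infty(Q_T)$, and its zeros are exactly the pairs $(C,u_C)$. Its derivative in $u$ is $I-V$, where $Vy=S(ay)$ and $a=\rho-C-2\rho u$. Since $\|V^n\|\le(T\|a\|_{L^\infty(Q_T)})^n/n!$, the operator $I-V$ is invertible. By the implicit function theorem, $C\mapsto u_C$ is smooth, and hence so is $\J$.
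\end{proof}

\end{document}
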